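# Uncomputable Equilibria in Infinite-horizon Decentralized Risk-sensitive Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A discounted Markov decision process (MDP) with exponential utility can be solved to any accuracy, with an explicit stopping condition. We show that this guarantee fails for decentralized MDPs with agent-specific risk parameters. Our agents control independent finite chains, observe their own states, and pay a common cost. For every computable discount factor and every pair of distinct, nonzero computable risk parameters, we construct a two-agent instance in which no equilibrium has a computable value vector. On this instance, every algorithm misses the set of equilibrium values by more than $2^{-n}$ for all but finitely many requested tolerances $2^{-n}$. When the instance is part of the input, even one fixed tolerance is unattainable. These results come from a complete characterization: up to rescaling the axes, the equilibrium value sets are exactly the effectively compact planar sets that contain a nonempty, connected, effectively compact subset. Policies from which no agent gains much by deviating remain computable, but their values admit no computable vanishing error bound.

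## 1 Introduction

Markov decision processes (MDPs) describe sequential decisions under uncertainty. In a risk-sensitive MDP (RMDP), the objective is the expectation of $\operatorname{sgn}(\gamma)\exp(\gamma C)$, where $C$ is the total discounted cost and $\gamma\neq0$ is a risk parameter. Many systems are run by several agents who pay a common cost but see only their own part of the state. Such systems are modeled as decentralized MDPs [4, 5]. Agents with different risk parameters rank cost distributions differently, so there may be no policy that all of them consider optimal. The natural solution is then an equilibrium, in which each agent's policy is optimal given the others.

The single-agent theory is well developed. Jaquette [12] showed that an optimal policy can be taken to be ultimately stationary; see also Bäuerle et al. [3] and Pitera and Stettner [20]. Hau et al. [10] approximated it using a risk-neutral tail. Zhang et al. [25] gave value iteration, linear programming and policy iteration methods, each with an explicit condition for stopping within $\epsilon$ of the optimal value. They proposed extending these results to decentralized MDPs with agent-specific risk parameters. That proposal is the subject of this paper.

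Existing results give reasons to expect such an extension. Fully observed risk-sensitive games have equilibria, as shown by Basu and Ghosh [2]. Fully observed risk-neutral discounted games have stationary equilibria [8], which can be taken to be algebraic when the data are rational. The familiar undecidability results concern other questions. Madani et al. [15] showed that exact threshold questions are undecidable for discounted partially observable MDPs, but the optimal values there can still be approximated. Ummels and Wojtczak [23] showed that one cannot decide whether a stochastic game has an equilibrium with prescribed payoffs, and Brice et al. [7] studied that question under entropic risk. We ask only for the approximate value of some equilibrium, which is known to exist.

The closest precedents come from computable analysis. Orevkov [19] and Baigger [1] constructed computable maps of the square without computable fixed points. Miller [16] characterized the fixed-point sets of computable maps, and Brattka et al. [6] developed a uniform version of this theory. Richter and Wong [21] obtained economies without computable competitive equilibria, and Nachbar and Zame [18] found computable repeated-game strategies without computable best responses. In those examples, an arbitrary program is part of the given data. A decentralized MDP consists only of finite tables of probabilities and costs. For comparison, the equilibrium payoff sets of bimatrix games are exactly the nonempty finite unions of rectangles [14].

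**Contributions:** We study two-agent decentralized RMDPs (Dec-RMDPs) with finite state and action spaces and independent transitions.

- We construct a single instance in which no equilibrium value vector is computable and no valid stopping condition exists (Theorem 3). The two risk parameters can be arbitrarily close.
- We show that, over all instances, no algorithm approximates even one agent's equilibrium value to a certain fixed tolerance (Theorem 4).
- We determine exactly which sets arise as equilibrium value sets (Theorem 1).
- We show that computable equilibrium values return if the risk parameters are equal, or if they have the same sign and the agents share their observations (Lemma 2).

The construction also applies to risk-neutral games with player-specific costs (Corollary 2). To our knowledge, it gives the first finite discounted stochastic game with rational data and no computable equilibrium payoff.

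## 2 Infinite-horizon Dec-RMDPs

This section defines the model, records what truncation of the horizon achieves, and states the characterization. The lemmas are proved in the appendix.

**Table 1: Table of Notation**

| Symbol | Description |
|---|---|
| $i,\ j$ | An agent and the other agent, so $\{i,j\}=\{1,2\}$ |
| $\beta,\ \gamma_i$ | Discount factor and risk parameter of agent $i$ |
| $\theta_i$ | $\exp(\beta\gamma_i)$ |
| $\delta$ | $\lvert\theta_1-\theta_2\rvert/(\theta_1+\theta_2)$ |
| $\pi=(\pi_1,\pi_2)$ | A profile of policies |
| $v_i(\pi)$ | Value of $\pi$ to agent $i$ |
| $\mathcal V$ | Set of equilibrium value vectors |
| $\operatorname{Fix}(h)$ | Set of fixed points of a map $h$ |

### 2.1 Problem Definition

Agent $i$ has a finite state space $\mathcal S_i$, a finite action space $\mathcal A_i$, an initial state, and transition probabilities $P_i^a(s,s')$. The two chains move independently. Each agent observes its own states and actions, and nothing else; in particular, it does not observe the cost. A policy $\pi_i$ assigns a distribution on $\mathcal A_i$ to every local history. By Kuhn's theorem, allowing an agent to remember its private randomization gives nothing more, and we use this freedom when describing deviations. This is the transition-independent model of Becker et al. [4].

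In period $n\ge0$, both agents pay $c_n=c(s_n^1,a_n^1,s_n^2,a_n^2)\ge0$. Given $\beta\in(0,1)$ and nonzero $\gamma_1,\gamma_2$, agent $i$ minimizes

$$v_i(\pi)=\mathbb E\left[\operatorname{sgn}(\gamma_i)\exp\left(\gamma_i\sum_{n=0}^\infty\beta^nc_n\right)\right].\tag{1}$$

The *regret* of agent $i$ is $v_i(\pi)-\inf_{\pi_i'}v_i(\pi_i',\pi_j)$. A profile is an *equilibrium* if both regrets are zero. Let

$$\mathcal V=\{(v_1(\pi),v_2(\pi)):\pi\text{ is an equilibrium}\}.$$

Distances in $\mathbb R^2$ are measured in the maximum norm.

We use standard notions from computable analysis [24]. A number is *computable* if an algorithm approximates it to any requested accuracy. A function is computable if its values can be so approximated from approximations of its argument. An instance is computable if all its data are. A compact set is *effectively compact* if an algorithm lists rational open boxes whose union is its complement. On an effectively compact domain, the zero set and the image of a computable function are effectively compact. This also applies to the space of profiles, which is a countable product of simplices.

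### 2.2 Truncation

Let $v_i^N$ be (1) with the sum restricted to $n<N$, and let $\|c\|$ be the largest cost. Put

$$\Delta_i(N)=\max\left\{1,\exp\left(\frac{\gamma_i\|c\|}{1-\beta}\right)\right\}\left|\exp\left(\frac{\gamma_i\beta^N\|c\|}{1-\beta}\right)-1\right|.$$

This is the error bound of Zhang et al. [25, Lemma 5].

**Lemma 1.** *For every profile, $0\le v_i-v_i^N\le\Delta_i(N)$. Best responses and equilibria exist. An equilibrium of the $N$-period game, extended arbitrarily, gives agent $i$ regret at most $\Delta_i(N)$. The distance from its value vector to $\mathcal V$ tends to zero as $N\to\infty$.*

Thus asymptotic convergence survives decentralization. The question is whether one can tell when the value vector is close to $\mathcal V$. Two special cases have computable solutions.

**Lemma 2.** *Consider a computable instance.*

*(a) If $\gamma_1=\gamma_2$, there is an equilibrium whose common value is within $\Delta_1(N)$ of $\min_\pi v_1^N(\pi)$ for every $N$.*

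*(b) If $\gamma_1\gamma_2>0$ and both agents are allowed to observe both states, there is an ultimately stationary equilibrium with a computable value vector.*

### 2.3 Equilibrium Value Sets

Call a set $K\subset\mathbb R^2$ *admissible* if it is effectively compact and contains a nonempty, connected, effectively compact subset.

Call an instance *elementary* if each agent has eight actions, all costs lie in $\{0,1,2\}$, and all transition probabilities are rational, apart from one initial coin toss for each agent $i$ with bias $1/(1+\theta_i)$. When $\theta_1$ and $\theta_2$ are rational, every probability is rational. This holds for a dense set of risk parameters, and for example when $\beta=1/2$ and the utilities are $4^C$ and $9^C$.

**Theorem 1.**

*(a) The set $\mathcal V$ of every computable Dec-RMDP is admissible.*

*(b) Fix a computable $\beta\in(0,1)$ and distinct, nonzero computable $\gamma_1,\gamma_2$. For every admissible $K$, there are an elementary instance and computable numbers $p_1,p_2$ and $q_1,q_2>0$ such that*

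$$\mathcal V=\{(p_1+q_1z_1,\ p_2+q_2z_2):z\in K\}.$$

Part (a) is proved in Appendix A.3, and part (b) in Sections 3 and 4. The proof of (b) has three steps. First, an unobserved cost makes the agents behave as if they had different beliefs about two coins. Second, best responses force both agents to run a given computer program. Third, the program measures the agents' initial randomizations and rules out every pair that is not a fixed point of a given computable map.

**Corollary 1.** *In a computable instance, each agent has an equilibrium at which its own value is computable.*

*Proof.* Project the connected subset in Theorem 1(a) onto that agent's axis. The image is an effectively compact interval. It either contains a rational number or is a single point, and an effectively compact singleton is computable. □

The two agents may need different equilibria in Corollary 1, as Theorem 3 will show.

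## 3 Programming a Dec-RMDP

From now on, $\beta,\gamma_1,\gamma_2$ are fixed as in Theorem 1(b), so $\delta>0$. In this section, we turn a program into an elementary instance.

### 3.1 Counter Machines

A *program* $W$ is a Turing machine that prints a finite or infinite sequence of the instructions

$$\mathsf{idle},\qquad\mathsf{load}(u_1,u_2),\qquad\mathsf{test}(\alpha),\qquad\mathsf{push}(k,d),$$

where $u_1,u_2\in\{-2,2\}$, $\alpha,d\in\{-1,1\}$ and $k\in\{1,2\}$.

A *two-counter machine* has finitely many locations and two nonnegative integer counters, initially zero. Its *zero pattern* $y\in\{0,1\}^2$ has $y_m=1$ exactly when counter $m$ is zero. A transition table maps the location and zero pattern to a new location and counter increments $D\in\{-1,0,1\}^2$. A zero counter is never decremented. We attach an instruction to every location.

Two-counter machines simulate Turing machines [17]. We therefore fix an effective translation of each program $W$ into a two-counter machine that runs forever. Its initial location carries a special instruction $\mathsf{pay}$ and is never revisited. The instructions at the subsequent locations are those printed by $W$, in order, padded with extra $\mathsf{idle}$ instructions. Write $\kappa_m(t)$ for the value of counter $m$ at step $t\ge0$.

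### 3.2 Construction

An action of agent $i$ consists of a *guess* $y_i=(y_{i,1},y_{i,2})\in\{0,1\}^2$ and an *answer* $e_i\in\{0,1\}$.

**Periods 0 and 1.** Agent $i$'s answer in period 0 is stored permanently as a bit $X_i$. A coin $b_i\in\{0,1\}$ is then tossed and stored, with $\mathbb P(b_i=1)=1/(1+\theta_i)$. The cost in period 1 is $b_1+b_2$. Define

$$x_i=\mathbb P(X_i=1),\qquad\sigma_i=\operatorname{sgn}(\theta_j-\theta_i)(2b_i-1).$$

The pair $x=(x_1,x_2)$ is the *initial mixture* of the profile.

**Working states.** We call period $t+2$ *stage* $t$. At stage 0, agent $i$ enters a working state $(X_i,b_i,\ell_i,J_i,R_i,Z_i)$. The new coordinates are:

- a machine location $\ell_i$, starting at the initial location;
- a token $J_i\in\{0,1,2,\dagger\}$, initially uniform on $\{0,1,2\}$ and called *dead* when it equals $\dagger$;
- a register $R_i\in\{-2,2\}$, initially $-2$;
- a flag $Z_i\in\{0,1\}$, initially $1$.

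After acting in a working state, the agent moves with probability $15/16$ to a *report state*, which records that working state and action. Agent 1's report also contains an independent integer $U$, uniform on $\{-17,\dots,18\}$. A report state is followed by an absorbing state.

With probability $1/16$, the agent instead continues to another working state. The transition table, applied to $\ell_i$ and the agent's guess $y_i$, gives the new location and increments $D$. Token $0$ survives with probability $1/2$, and token $m\in\{1,2\}$ survives with probability $2^{-1-D_m}$. A token that does not survive is dead from then on. The register and flag are updated by the instruction at the old location, as in Table 2. Encoding a counter value $\kappa$ by a probability $2^{-\kappa}$ is a standard device; compare [23].

**Table 2: Effect of the Instructions**

| Instruction | Update for agent $i$ | Score term $G$ |
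|---|---|---|
| $\mathsf{pay}$ | none | $\sigma_1X_1+\sigma_2X_2$ |
| $\mathsf{idle}$ | none | $0$ |
| $\mathsf{load}(u_1,u_2)$ | $R_i\leftarrow u_i$ with probability $1/2$ | $0$ |
| $\mathsf{test}(\alpha)$ | $Z_i\leftarrow Z_ie_i$ and $R_i\leftarrow-2$ | $-\alpha\sum_{i=1}^2e_i\sigma_j(X_j-R_j)$ |
| $\mathsf{push}(k,d)$ | $Z_i\leftarrow1$ | $-d\,Z_1Z_2X_k$ |

**Costs.** The *score* of a pair of working states and actions is

$$g=\sum_{i=1}^2\mathbf 1_{\{J_i\ne\dagger\}}\sum_{m=1}^2y_{i,m}\left(3\cdot\mathbf 1_{\{J_j=0\}}-4\cdot\mathbf 1_{\{J_j=m\}}\right)+\mathbf 1_{\{J_1=J_2=0\}}\,G.\tag{2}$$

Here $G$ is determined by the instruction at $\ell_1$ and is evaluated before any update. The score is an integer with $|g|\le18$, and it vanishes if either token is dead.

If both agents are in report states and the score of the recorded data satisfies $U\le g$, the cost is 1. Every cost not yet specified is 0. This defines an elementary instance $\mathcal M(W)$.

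### 3.3 Best-response Analysis

Let $\mathbb P_i$ and $\mathbb E_i$ refer to a modified process in which the agents always continue instead of reporting, and in which coin $b_k$ equals 1 with probability $\theta_i/(\theta_i+\theta_k)$. The two local processes remain independent. The measures $\mathbb P_1$ and $\mathbb P_2$ have the same null sets, and

$$\mathbb E_i[\sigma_i]=0,\qquad\mathbb E_i[\sigma_j]=\delta.\tag{3}$$

Let $g_t$ be the score at stage $t$.

**Lemma 3.** *There are computable constants $C_i$ and computable positive sequences $w_i(t)$, depending only on $\beta,\gamma_1,\gamma_2$, such that*

$$v_i(\pi)=C_i+\sum_{t=0}^\infty w_i(t)\,\mathbb E_i[g_t],\qquad w_i(t+1)\le\frac{w_i(t)}{256}.\tag{4}$$

Reweighting beliefs by past costs is familiar from partially observed risk-sensitive control [11]. Here it makes the agents disagree: each treats its own coin as fair and the other's as biased.

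A policy of agent $i$ is *faithful at stage $t$* if, almost surely on $\{J_i\neq\dagger\}$, its guess is the machine's true zero pattern at step $t$. It is *faithful* if this holds at every stage.

Put $\mu_t=2^{-t}/3$. If agent $i$ is faithful before stage $t$, induction shows that its location at stage $t$ is the true one whenever its token is alive. Moreover, under either measure, at stage $t$,

$$\mathbb P(J_i=0)=\mu_t,\qquad\mathbb P(J_i=m)=\mu_t2^{-\kappa_m(t)}\quad(m=1,2).\tag{5}$$

Each agent's token therefore stores the counters, and the first term of (2) makes the other agent read them correctly.

**Lemma 4.** *If $\pi_j$ is faithful before stage $t$, then every best response to $\pi_j$ is faithful at stage $t$. Hence every best response to a faithful policy is faithful, and both policies in any equilibrium are faithful.*

Under faithful play, let $r_i(t)$ be the mean of $R_i$ at stage $t$ given $J_i=0$. It is determined by the program: it starts at $-2$, a load replaces it by $(r_i+u_i)/2$, and a test resets it to $-2$. Let $\mathcal T$ be the set of test stages, with parameters $\alpha_t$. Let $\mathcal P$ be the set of push stages, with parameters $(k_t,d_t)$.

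**Lemma 5.** *There are constants $C_i'$, computable from $W$, such that for every faithful profile,*

$$\begin{aligned}v_i(\pi)={}&C_i'+\delta w_i(0)\mu_0^2\,x_j-\delta\sum_{t\in\mathcal T}w_i(t)\mu_t\,\alpha_t\big(x_j-r_j(t)\big)\,\mathbb P_i(J_i=0,\ e_i=1)\\&-\sum_{t\in\mathcal P}w_i(t)\,d_t\,\mathbb E_i\left[\mathbf 1_{\{J_1=J_2=0\}}Z_1Z_2X_{k_t}\right].\end{aligned}\tag{6}$$

*In each summand, the random variables are evaluated at stage $t$.*

In (6), a test gives agent $i$ a reason to reveal whether $x_j$ exceeds $r_j(t)$. It gives agent $j$ no reason to change $x_j$. An agent's own initial bit affects its value only through the pushes. This is the one place where $\gamma_1\neq\gamma_2$ is needed.

## 4 Equilibrium Values for Dec-RMDPs

In this section, we write a program whose equilibria have the fixed points of a given computable map $h:[0,1]^2\to[0,1]^2$ as their initial mixtures. We then prove Theorem 1(b).

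### 4.1 The Program

A *block* consists of dyadic rationals $l_i<l_i'$ in $(-2,2)$ for $i=1,2$, a rational *margin* $\eta>0$, and a *direction* $(k,d)\in\{1,2\}\times\{-1,1\}$. Its inner and outer boxes are

$$I=\prod_{i=1}^2[l_i+\eta,\ l_i'-\eta],\qquad O=\prod_{i=1}^2[l_i-\eta,\ l_i'+\eta].$$

The block is *valid* if

$$d\,\big(h_k(z)-z_k\big)>0\qquad\text{for all }z\in O\cap[0,1]^2.\tag{7}$$

The minimum of a computable function on a rational box is computable, so the valid blocks can be enumerated. No fixed point of $h$ lies in the outer box of a valid block. Conversely, if $d(h_k(x)-x_k)>0$, continuity gives a valid block with direction $(k,d)$ whose inner box contains $x$.

**Algorithm 1** Program for the Map $h$

**Input:** a computable map $h:[0,1]^2\to[0,1]^2$

For each block in an enumeration of all valid blocks:

1. Print loads that set $(r_1,r_2)=(l_1,l_2)$, then print $\mathsf{test}(+1)$.
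2. Print loads that set $(r_1,r_2)=(l_1',l_2')$, then print $\mathsf{test}(-1)$.
3. Print $n$ copies of $\mathsf{idle}$, where $256^{-n}<\delta\eta$.
4. Print $\mathsf{push}(k,d)$.

Steps 1 and 2 are possible because $n$ loads starting from $-2$ can produce any mean $-2+4a/2^n$ with integer $0\le a<2^n$. One loads the binary digits of $a$, least significant first.

### 4.2 Equilibrium Analysis

Suppose $W$ prints the sequence of Algorithm 1. A faithful policy of agent $i$ is *accurate for* $\xi\in[0,1]$ if, at each test stage $t$ and almost surely on $\{J_i=0\}$,

$$e_i=1\ \text{ if }\ \alpha_t(\xi-r_j(t))\ge\eta,\qquad e_i=0\ \text{ if }\ \alpha_t(\xi-r_j(t))\le-\eta.$$

Here $\eta$ is the margin of the block containing that test.

Suppose $\pi_1$ is accurate for $x_2$ and $\pi_2$ is accurate for $x_1$. At the push of a block, each flag is the product of the agent's two answers in that block. Hence, almost surely on $\{J_1=J_2=0\}$,

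$$Z_1Z_2=1\ \text{ if }x\in I,\qquad Z_1Z_2=0\ \text{ if }x\notin O.\tag{8}$$

**Lemma 6.** *If $\pi_j$ is faithful and has initial probability $x_j$, then every best response to $\pi_j$ is accurate for $x_j$.*

To describe the equilibrium values, write $a^+=\max\{a,0\}$ and define

$$\psi_i(\xi)=\xi-\sum_{t\in\mathcal T}\frac{w_i(t)\mu_t^2}{w_i(0)\mu_0^2}\Big(\alpha_t\big(\xi-r_j(t)\big)\Big)^+.$$

Tests occur only at stages $t\ge1$, and the coefficient at stage $t$ is at most $1024^{-t}$. Thus all difference quotients of $\psi_i$ lie in $[1/2,3/2]$. We may therefore write

$$C_i'+\delta w_i(0)\mu_0^2\,\psi_i(\xi)=p_i+q_i\varphi_i(\xi),\qquad q_i\ge\frac{\delta w_i(0)}{18},\tag{9}$$

where $\varphi_i$ is an increasing homeomorphism of $[0,1]$.

These definitions make sense for *every* program $W$, whether or not it has the form of Algorithm 1. The series converge geometrically, so $p_i$, $q_i$, $\varphi_i$ and $\varphi_i^{-1}$ can be computed from $W$ by running its counter machine.

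**Theorem 2.** *Suppose $W$ prints the sequence of Algorithm 1 for $h$. The initial mixtures of the equilibria of $\mathcal M(W)$ are exactly the fixed points of $h$. Every equilibrium with initial mixture $x$ has values $v_i=p_i+q_i\varphi_i(x_j)$.*

*Proof.* **Part I: every equilibrium gives a fixed point.** Let $\pi$ be an equilibrium with initial mixture $x$. By Lemmas 4 and 6, it is faithful and satisfies (8).

Suppose $d(h_k(x)-x_k)>0$ for some $(k,d)$. Let $X^*=1$ if $d=1$, and $X^*=0$ if $d=-1$. Since $h_k(x)\in[0,1]$, we have $x_k\ne X^*$.

Agent $k$ deviates as follows. It draws its initial bit $X_k$ as before, stores $X^*$ instead, and thereafter acts as though it had stored $X_k$. The stored bit does not affect the transitions of any other coordinate. The deviation is therefore faithful, and the only terms of (6) that change for agent $k$ are the pushes with $k_t=k$.

If such a push has $d_t=-d$, then (7) shows that $x$ is outside its outer box. By (8), its term stays zero. If $d_t=d$, its term changes by

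$$-w_k(t)\,\mathbb E_k\left[\mathbf 1_{\{J_1=J_2=0\}}Z_1Z_2\,|X^*-X_k|\right]\le0.$$

Some valid block with direction $(k,d)$ has $x$ in its inner box. For that block, (8) makes the change equal to $-w_k(t)\mu_t^2|X^*-x_k|<0$. The deviation is thus profitable, a contradiction. Hence $h(x)=x$.

**Part II: equilibria and values at a fixed point.** Let $x\in\operatorname{Fix}(h)$. Let $\bar\pi_i$ be a faithful policy with initial probability $x_i$ that answers 1 at a test exactly when $\alpha_t(x_j-r_j(t))>0$. It is accurate for $x_j$.

Let $\pi_j$ be any faithful policy that has initial probability $x_j$ and is accurate for $x_i$. We claim that $\bar\pi_i$ is a best response to $\pi_j$, with value $p_i+q_i\varphi_i(x_j)$.

By Lemmas 1, 4 and 6, it suffices to compare $\bar\pi_i$ with faithful policies that are accurate for $x_j$. The point $x$ lies outside every outer box, so for every such policy all the push terms vanish by (8). Since $\mathbb P_i(J_i=0,e_i=1)\le\mu_t$, the test term at stage $t$ in (6) is at least

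$$-\delta w_i(t)\mu_t^2\Big(\alpha_t\big(x_j-r_j(t)\big)\Big)^+.$$

The policy $\bar\pi_i$ attains all these bounds at once. Equation (9) now proves the claim.

Taking $\pi_j=\bar\pi_j$ shows that $\bar\pi$ is an equilibrium. The claim also applies to the policy $\pi_j$ in any equilibrium with initial mixture $x$, and so determines its values. □

It remains to remove the distortion caused by $\varphi_1$ and $\varphi_2$. These maps depend on the program itself, so we use self-reference.

*Proof of Theorem 1(b).* After a rational rescaling, assume $K\subset(0,1)^2$. Let $B\subset K$ be nonempty, connected and effectively compact. We use the following result of Miller [16]; see also [6, Section 4].

> Every nonempty, connected, effectively compact subset of $(0,1)^2$ is the fixed-point set of a computable map of $[0,1]^2$ into itself.

Let $f_0$ be such a map for $B$. If the open boxes $E_1,E_2,\dots$ exhaust the complement of $K$, then

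$$\rho(z)=\sum_{n\ge1}2^{-n}\min\{1,\operatorname{dist}(z,\mathbb R^2\setminus E_n)\}$$

is computable, takes values in $[0,1]$, and vanishes exactly on $K$. Hence $f(z)=z+\rho(z)(f_0(z)-z)$ is a computable self-map of the square with $\operatorname{Fix}(f)=K\cup B=K$.

For any program $W$, let $\Phi_W(x)=(\varphi_1(x_2),\varphi_2(x_1))$. Let $W'$ be the program of Algorithm 1 for

$$h_W=\Phi_W^{-1}\circ f\circ\Phi_W.$$

The map $W\mapsto W'$ is total and computable. By Kleene's recursion theorem [22], some program $W$ prints the same sequence as $W'$. Theorem 2 applies to this $W$ with $h=h_W$. Since $\Phi_W(\operatorname{Fix}(h_W))=K$, the instance $\mathcal M(W)$ has the required value set. □

## 5 Stopping Conditions for Dec-RMDPs

An iterative method with a valid stopping condition takes a tolerance $2^{-n}$, halts, and returns a point within that tolerance of $\mathcal V$. The condition may be fixed in advance or evaluated during the run. We rule out both kinds, and we allow the method to aim at a different equilibrium for each tolerance.

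### 5.1 A Single Instance

**Theorem 3.** *For every computable $\beta\in(0,1)$ and all distinct, nonzero computable $\gamma_1,\gamma_2$, there is an elementary instance with the following property. For every algorithm, there are only finitely many inputs $n$ on which it returns a rational point within $2^{-n}$ of $\mathcal V$. In particular, no equilibrium has a computable value vector or a computable profile of policies.*

*Proof.* List all algorithms as $A_0,A_1,\dots$. Whenever $n\ge a+6$ and $A_a$ returns a rational point $(z_1,z_2)$ on input $n$, remove from $[0,1]$ the open intervals of radius $2^{1-n}$ around $z_1$ and $z_2$. The total length removed is at most

$$\sum_{a\ge0}\ \sum_{n\ge a+6}8\cdot2^{-n}=\frac12.$$

The remaining set $L$ is therefore nonempty and effectively compact. Following the geometric idea of Orevkov and Baigger, as presented in [6], let

$$K=(L\times[0,1])\cup([0,1]\times L).$$

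Each of these vertical segments meets each of the horizontal ones, so $K$ is connected and hence admissible. For $n\ge a+6$, any point returned by $A_a$ on input $n$ is at distance at least $2^{1-n}$ from $K$.

Apply Theorem 1(b) to $K$, and choose $n_0$ with $2^{-n_0}\le\min\{q_1,q_2\}/2$. Suppose an algorithm $A$ succeeds on the resulting instance for infinitely many inputs. Define another algorithm as follows. On input $n$, it runs $A$ on $n+n_0$ to obtain a point $\hat v$, and returns a rational point within $2^{-n-1}$ of $((\hat v_i-p_i)/q_i)_{i=1,2}$. Its output is within $2^{-n}$ of $K$ for infinitely many $n$, a contradiction.

The last assertion follows because, by Lemma 1, a computable profile has a computable value vector. □

**Remark 1.** On this instance, the values of truncated equilibria approach $\mathcal V$, and their regrets decrease geometrically (Lemma 1). Nevertheless, however an algorithm selects them, their distance from $\mathcal V$ has no computable bound that tends to zero. Theorem 3 also covers every refinement of equilibrium, since a refinement can only shrink $\mathcal V$.

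**Remark 2.** Ultimate stationarity also fails on this instance. Suppose agent 1's equilibrium policy is eventually a fixed randomized rule on its local state. Then the set of its reachable working states with a live token is eventually periodic in $t$. By faithfulness, so is the machine's location. This is impossible, because Algorithm 1 prints infinitely many pushes preceded by idle runs of unbounded length.

**Remark 3.** A different choice of $L$ defeats randomized algorithms. The Turing machines that halt with output 0 cannot be computably separated from those that halt with output 1 [22]. Let $L$ consist of the numbers $\sum_{n\in S}2\cdot3^{-n-1}$, where $S$ ranges over the sets of indices that separate these two classes. Every equilibrium value vector then computes a separating set. By Jockusch and Soare [13], the oracles that compute such a set have measure zero. So no randomized algorithm computes an equilibrium value vector of that instance with positive probability.

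### 5.2 A Fixed Tolerance

When the instance is part of the input, neither small tolerances nor the second coordinate are needed.

**Theorem 4.** *Fix $\beta,\gamma_1,\gamma_2$ as in Theorem 3. There is an $\epsilon_0>0$ such that no algorithm, given an elementary instance, always returns a number within $\epsilon_0$ of agent 1's value in some equilibrium.*

*Proof.* Let $\epsilon_0=\delta w_1(0)/60$. By (9), $\epsilon_0<q_1/3$ for every program.

Given a Turing machine $T$, set $\zeta=2^{-n}$ if $T$ halts at step $n\ge1$ with output 1. Set $\zeta=-2^{-n}$ if it halts at that step with output 0, and $\zeta=0$ otherwise. The map

$$h(x)=(1-|\zeta|)\,x+\zeta^+\cdot(1,1)$$

is computable uniformly in $T$. From $T$ we can therefore compute its program $W$, the instance $\mathcal M(W)$, and the numbers $p_1,q_1$.

If $T$ outputs 1, the only fixed point is $(1,1)$, and Theorem 2 gives $v_1=p_1+q_1$ in every equilibrium. If $T$ outputs 0, the only fixed point is $(0,0)$, and $v_1=p_1$.

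Run the supposed algorithm on $\mathcal M(W)$, and compare its output with a rational number within $q_1/6$ of $p_1+q_1/2$. This procedure always halts. It separates the machines with output 0 from those with output 1, which is impossible. □

### 5.3 Risk-neutral Games

**Corollary 2.** *For every rational $\beta\in(0,1)$, the conclusion of Theorem 3 holds for a two-player stochastic game with independent, privately observed finite chains and rational data, in which each player minimizes its own expected discounted cost.*

*Proof.* Use the construction with $\theta_1=2$ and $\theta_2=3$. Remove the cost in period 1, and charge player $i$ the amount $\theta_i^{b_1+b_2}$ in place of each unit cost. The proof of Lemma 3 gives (4), with $\beta^{t+3}$ replacing $|\exp(\gamma_i\beta^{t+3})-1|$ in the weights. Best responses exist by compactness, and the rest of the argument uses the criterion only through (3) and (4). □

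## 6 Conclusion

We have shown that explicit stopping conditions for RMDPs do not extend to the equilibrium values of decentralized problems with agent-specific risk parameters. Two agents with independent chains and a common cost already produce every admissible value set, including sets that no algorithm can approach at a known rate. Algorithms for this model can guarantee small regret, but guarantees on the value require further assumptions.

Our instances rely on an exact match between the coin biases and the risk parameters, and on costs being unobserved. We do not know whether Theorem 3 remains true when the risk parameters and all other data are simultaneously rational, or when the agents observe the costs. It would also be useful to decide whether fully observed problems with risk parameters of opposite signs always have a computable equilibrium value.

## References

[1] G. Baigger. Die Nichtkonstruktivität des Brouwerschen Fixpunktsatzes. *Archiv für mathematische Logik und Grundlagenforschung*, 25:183–188, 1985.

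[2] A. Basu and M. K. Ghosh. Nonzero-sum risk-sensitive stochastic games on a countable state space. *Mathematics of Operations Research*, 43(2):516–532, 2018.

[3] N. Bäuerle, M. Pitera, and Ł. Stettner. Policy stability and ultimate stationarity in discounted risk-sensitive stochastic control. *arXiv preprint arXiv:2601.06998*, 2026.

[4] R. Becker, S. Zilberstein, V. Lesser, and C. V. Goldman. Solving transition independent decentralized Markov decision processes. *Journal of Artificial Intelligence Research*, 22:423–455, 2004.

[5] D. S. Bernstein, R. Givan, N. Immerman, and S. Zilberstein. The complexity of decentralized control of Markov decision processes. *Mathematics of Operations Research*, 27(4):819–840, 2002.

[6] V. Brattka, S. Le Roux, J. S. Miller, and A. Pauly. Connected choice and the Brouwer fixed point theorem. *Journal of Mathematical Logic*, 19(1), 2019. arXiv:1206.4809.

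[7] L. Brice, T. Henzinger, and K. S. Thejaswini. Finding equilibria: Simpler for pessimists, simplest for optimists. *arXiv preprint arXiv:2502.05316*, 2025.

[8] A. M. Fink. Equilibrium in a stochastic $n$-person game. *Journal of Science of the Hiroshima University, Series A-I*, 28:89–93, 1964.

[9] A. Granas and J. Dugundji. *Fixed Point Theory*. Springer, 2003.

[10] J. L. Hau, M. Petrik, and M. Ghavamzadeh. Entropic risk optimization in discounted MDPs. In *International Conference on Artificial Intelligence and Statistics*, 2023.

[11] M. R. James, J. S. Baras, and R. J. Elliott. Risk-sensitive control and dynamic games for partially observed discrete-time nonlinear systems. *IEEE Transactions on Automatic Control*, 39(4):780–792, 1994.

[12] S. C. Jaquette. A utility criterion for Markov decision processes. *Management Science*, 23(1):43–49, 1976.

[13] C. G. Jockusch and R. I. Soare. $\Pi^0_1$ classes and degrees of theories. *Transactions of the American Mathematical Society*, 173:33–56, 1972.

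[14] E. Lehrer, E. Solan, and Y. Viossat. Equilibrium payoffs of finite games. *Journal of Mathematical Economics*, 47(1):48–53, 2011.

[15] O. Madani, S. Hanks, and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 147:5–34, 2003.

[16] J. S. Miller. *$\Pi^0_1$ Classes in Computable Analysis and Topology*. PhD thesis, Cornell University, 2002.

[17] M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[18] J. H. Nachbar and W. R. Zame. Non-computable strategies and discounted repeated games. *Economic Theory*, 8:103–122, 1996.

[19] V. P. Orevkov. A constructive mapping of the square onto itself displacing every constructive point. *Soviet Mathematics Doklady*, 4:1253–1256, 1963.

[20] M. Pitera and Ł. Stettner. Blackwell optimality in risk-sensitive stochastic control. *arXiv preprint arXiv:2601.13136*, 2026.

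[21] M. K. Richter and K.-C. Wong. Non-computability of competitive equilibrium. *Economic Theory*, 14:1–27, 1999.

[22] H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

[23] M. Ummels and D. Wojtczak. The complexity of Nash equilibria in stochastic multiplayer games. *Logical Methods in Computer Science*, 7(3), 2011.

[24] K. Weihrauch. *Computable Analysis: An Introduction*. Springer, 2000.

[25] J. Zhang, S. Sinha, M. Hemmati, and A. J. Schaefer. Approximate solution of infinite-horizon risk-sensitive Markov decision processes. Preprint, *Optimization Online*, 2026.

## A Proofs for Section 2

### A.1 Proof of Lemma 1

Split the total discounted cost into the part $C_N$ from periods $n<N$ and the remainder $T_N$. Then $0\le C_N\le\|c\|/(1-\beta)$ and $0\le T_N\le\beta^N\|c\|/(1-\beta)$. The first assertion follows from

$$v_i-v_i^N=\mathbb E\big[\exp(\gamma_iC_N)\,|\exp(\gamma_iT_N)-1|\big].$$

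Each $v_i^N$ is a polynomial in finitely many policy coordinates. Hence $v_i$ is continuous on the compact space of profiles, best responses exist, and the regrets are continuous.

The $N$-period game is finite and has perfect recall, so it has an equilibrium $\pi^N$. For every $\pi_i'$,

$$v_i(\pi^N)\le v_i^N(\pi^N)+\Delta_i(N)\le v_i^N(\pi_i',\pi_j^N)+\Delta_i(N)\le v_i(\pi_i',\pi_j^N)+\Delta_i(N).$$

Every limit point of $(\pi^N)$ is therefore an equilibrium. Compactness gives both existence and the convergence assertion. □

### A.2 Proof of Lemma 2

(a) A profile minimizing $v_1=v_2$ is an equilibrium. Lemma 1 gives the error bound.

(b) Consider the centralized RMDP on joint states and joint actions. For either sign, there are $\gamma_0>0$ and a deterministic stationary policy that is optimal from every state for all risk parameters of that sign with $0<|\gamma|\le\gamma_0$. This is Jaquette's theorem [12]; see [20, Theorem 5.1] for both signs.

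Choose $N$ with $|\gamma_i|\beta^N\le\gamma_0$ for both agents, and use this policy from period $N$ on. Neither agent can gain by deviating after that time, and the continuation values are computable.

Now proceed backward from period $N-1$. At each joint state, the continuation values define a bimatrix game with computable entries. The computable reals form a real closed field, so Nash's theorem and Tarski's transfer principle give a computable equilibrium of that game. Past costs multiply each agent's continuation value by a positive factor and do not affect its preferences. These finitely many choices therefore define the required equilibrium. □

### A.3 Proof of Theorem 1(a)

By Lemma 1, the map $v=(v_1,v_2)$ is computable. So are the regrets, since a truncated best response can be sought among finitely many deterministic policies. Thus the set of equilibria and its image $\mathcal V$ are effectively compact.

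To find a connected subset, we adapt the finite-dimensional index argument of [6, 16] to the space of profiles.

**Step 1: greedy profiles.** For a local history $H$ of agent $i$ and an action $a$, let $Q_\pi(H,a)$ be agent $i$'s value when its trajectory begins with $(H,a)$ and then follows $\pi_i$, while agent $j$ follows $\pi_j$ throughout. The chains are independent, so this is defined even when $H$ has probability zero. It is computable in $\pi$.

Call $\pi$ *$N$-greedy* if, at every local history $H$ of a period before $N$, the distribution $\pi(H)$ is supported on minimizers of $Q_\pi(H,\cdot)$. Equivalently, at these histories,

$$\pi(H)=\operatorname{proj}\big(\pi(H)-Q_\pi(H,\cdot)\big),\tag{10}$$

where proj is Euclidean projection onto the simplex.

A profile that is $N$-greedy for all $N$ is an equilibrium. To see this, let agent $i$ follow an arbitrary $\pi_i'$ before period $n$ and $\pi_i$ from then on. By greediness, its value is nondecreasing in $n$. That value starts at $v_i(\pi)$ and converges to $v_i(\pi_i',\pi_j)$.

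Let $V_N$ be the set of values of $N$-greedy profiles. These sets decrease and are effectively compact uniformly in $N$. By compactness, $\bigcap_NV_N\subset\mathcal V$.

Compute finite unions $U_{m,n}$ of closed rational rectangles with $V_m\subset\operatorname{int}U_{m,n}$ and $\bigcap_nU_{m,n}=V_m$. Put $U_N=\bigcap_{m,n\le N}U_{m,n}$. Then

$$U_{N+1}\subset U_N,\qquad V_N\subset\operatorname{int}U_N,\qquad\bigcap_NU_N\subset\mathcal V.$$

**Step 2: indices.** Let $\Pi_N$ be the polytope of profiles that randomize uniformly from period $N$ on. For any profile $\pi$, define $F_N(\pi)\in\Pi_N$ by the right side of (10) before period $N$. Fixed points of $F_N$ are $N$-greedy.

We use the fixed-point index on convex polytopes [9]. It equals 1 on the whole polytope and is additive. It is invariant under homotopies with no fixed points on the boundary, and under restriction to a subpolytope containing the image of the map.

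For a connected component $D$ of $U_N$, let $\iota_N(D)$ be the index of $F_N$ on $\{\pi\in\Pi_N:v(\pi)\in\operatorname{int}D\}$. No $N$-greedy profile has its value on $\partial D$. Hence this index is defined, and $\sum_D\iota_N(D)=1$.

On $\Pi_{N+1}$, every fixed point of $sF_{N+1}+(1-s)F_N$, for $0\le s\le1$, is $N$-greedy. Homotopy invariance, restriction to $\Pi_N$, and additivity therefore give

$$\iota_N(D)=\sum_{D'\subset D}\iota_{N+1}(D'),\tag{11}$$

where $D'$ ranges over components of $U_{N+1}$.

**Step 3: effective selection.** The integer $\iota_N(D)$ is computable. Indeed, the fixed points of $F_N$ with values in $D$, and those with values in $U_N\setminus D$, are disjoint effectively compact sets. A search finds a closed rational polyhedral neighborhood of the first set in $\Pi_N$ that misses the second. On its relative boundary, $\|\pi-F_N(\pi)\|$ has a computable positive lower bound. A rational piecewise linear approximation within that bound has the same index, which is obtained by a finite simplicial computation.

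By (11), we can thus compute nested components $D_N$ of $U_N$ with $\iota_N(D_N)\ne0$. Their intersection is effectively compact and lies in $\mathcal V$. It is nonempty and connected, being a nested intersection of nonempty connected compact sets. □

## B Proofs for Section 3

### B.1 Proof of Lemma 3

Each agent reports at most once, so at most one unit cost is paid after period 1. Let $E_t$ be the event that it results from the reports of stage $t$. It is then paid in period $t+3$. Agent $i$'s realized utility is

$$\theta_i^{b_1+b_2}\left(\operatorname{sgn}(\gamma_i)+\sum_{t\ge0}\mathbf 1_{E_t}\,\big|\exp(\gamma_i\beta^{t+3})-1\big|\right).$$

Generate the process by first letting both agents continue forever, and then stopping them at independent geometric times. Both report stage $t$ with probability $(15/16)^2\,256^{-t}$. Given this event and the trajectories, $E_t$ has probability $(g_t+18)/36$.

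The number $\Theta_i=\mathbb E[\theta_i^{b_1+b_2}]$ does not depend on the profile. The density $\theta_i^{b_1+b_2}/\Theta_i$ changes the odds of $b_k=1$ from $1/\theta_k$ to $\theta_i/\theta_k$, and leaves all other transition rules unchanged. It therefore turns the law of the continuing process into $\mathbb P_i$. This proves the formula in (4), with

$$w_i(t)=\frac{\Theta_i}{36}\left(\frac{15}{16}\right)^2256^{-t}\,\big|\exp(\gamma_i\beta^{t+3})-1\big|,\qquad C_i=\operatorname{sgn}(\gamma_i)\Theta_i+18\sum_{t\ge0}w_i(t).$$

The last factor of $w_i(t)$ decreases in $t$ for either sign of $\gamma_i$, which gives the ratio bound. □

### B.2 Proof of Lemma 4

Let $\pi_i$ be a best response, and let $E$ be the event that agent $i$ has a live token and guesses wrongly at stage $t$. Suppose $\mathbb P_i(E)>0$. Modify the policy on $E$ by correcting the guess, keeping the answer, and acting arbitrarily afterwards. The event $E$ is independent of agent $j$'s trajectory.

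At stage $t$, the guess occurs only in agent $i$'s summand of the first term of (2). By (5), the expected coefficient of $y_{i,m}$ there is

$$\mu_t\left(3-4\cdot2^{-\kappa_m(t)}\right).$$

This equals $-\mu_t$ if $\kappa_m(t)=0$, and is at least $\mu_t$ otherwise. The correction therefore lowers the stage-$t$ term of (4) by at least $w_i(t)\mu_t\mathbb P_i(E)$.

Later scores change only on $E$, by at most 36, and only if agent $j$'s token is alive at stage $t$. By (5), the last event has probability at most $3\mu_t$. The later terms of (4) thus increase by at most

$$108\,\mu_t\,\mathbb P_i(E)\sum_{t'>t}w_i(t')\le\frac{108}{255}\,w_i(t)\,\mu_t\,\mathbb P_i(E).$$

The modification strictly lowers $v_i$, a contradiction. The assertion about equilibria follows by simultaneous induction on $t$ for the two agents. □

### B.3 Proof of Lemma 5

Under a faithful profile, (5) shows that the expectation of the first term of (2) depends only on $t$ and the counters. We absorb its geometrically convergent weighted sum into $C_i'$.

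Fix an agent $k$. The event that $J_k=0$ at stage $t$ is determined by the initial token and by independent fair survival tosses. On that event, the agent has followed the true instructions, so $R_k$ is a fixed function of the independent tosses made at loads. All these tosses are independent of $(X_k,b_k)$. Also, $X_k$ is independent of $b_k$, since it is chosen first. Consequently,

$$\mathbb E_i\left[\mathbf 1_{\{J_k=0\}}\sigma_k(X_k-R_k)\right]=\mu_t\,\mathbb E_i[\sigma_k]\,\big(x_k-r_k(t)\big).$$

By (3), this is zero for $k=i$, and equals $\mu_t\delta(x_j-r_j(t))$ for $k=j$.

The two local processes are independent, so the expected test term is

$$-\alpha_t\,\delta\mu_t\big(x_j-r_j(t)\big)\,\mathbb P_i(J_i=0,\ e_i=1).$$

In the same way, the expected $\mathsf{pay}$ term is $\delta\mu_0^2x_j$. Substituting these expressions and the push terms into (4) gives (6). □

## C Proofs for Section 4

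### C.1 Proof of Lemma 6

A best response $\pi_i$ is faithful by Lemma 4. Consider a test at stage $t$, in a block with margin $\eta$, for which $|x_j-r_j(t)|\ge\eta$. Let $E$ be the event that $J_i=0$ and the answer violates accuracy. Suppose $\mathbb P_i(E)>0$.

Correct the answer on $E$, and choose all later actions as though the original answer had been given. Apart from that answer, only the flag $Z_i$ changes, and it is reset by the block's push, at some stage $t'$. The new policy is faithful, so (6) applies, and only two of its terms change.

The test term decreases by at least $\delta\eta\,w_i(t)\mu_t\mathbb P_i(E)$. By independence of the local processes, the push term increases by at most

$$w_i(t')\mu_{t'}\mathbb P_i(E)\le256^{-(t'-t)}\,w_i(t)\mu_t\mathbb P_i(E).$$

Step 3 of Algorithm 1 ensures that $256^{-(t'-t)}<\delta\eta$. The modification therefore strictly lowers $v_i$, a contradiction. □
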